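\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\FEP}{\textsf{FedExProx}}
\newcommand{\GD}{\textsf{GD}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\diag}{diag}
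\DeclareMathOperator{\spn}{span}

\title{Overfitting Limits the Speedup of FedExProx}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\FEP{} is known to beat gradient descent (\GD) on some quadratic problems. Its analysis assumes interpolation, which is usually justified by over-parameterization. We ask how much the method gains on an over-parameterized least-squares problem whose samples are split among the clients at random. For every dataset of unit-norm samples, we determine the round complexity of optimally tuned \FEP{} up to logarithmic factors. For Gaussian samples with general covariance, not too close to the interpolation threshold, the speedup over \GD{} is at most $160$ times the \emph{overfitting coefficient}, the factor by which the minimum-norm interpolant amplifies label noise. This is tight up to logarithms when the covariance has small effective rank. So if overfitting is benign or tempered, no proximal stepsize saves more than a constant factor, even with exact local solves and identically distributed clients. The obstruction disappears when the stepsize alternates between two values. With $N$ samples, $n$ clients and covariance eigenvalues $k^{-\beta}$, every constant stepsize needs order $N^\beta$ rounds, as \GD{} does, while alternation needs order $n^\beta$.
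\end{abstract}

\section{Introduction}

In federated learning, $n$ clients fit one model to data that stay on their devices, and communication rounds are usually the dominant cost \cite{mcmahan}. We study the least-squares problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad
f_i(x):=\frac1{2m}\sum_{j\in I_i}(a_j^\top x-y_j)^2,
\end{equation}
where $I_1,\dots,I_n$ partition the $N$ samples, $2\le n\le N$, and $m:=N/n$. Local methods let the clients work longer between rounds in the hope of needing fewer rounds. Two circumstances are commonly thought to favor them: a model large enough to fit all the data, and clients whose data are statistically identical. This paper determines how many rounds are saved when both hold.

Let $X$ have rows $a_j^\top$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the Gram matrix $K:=XX^\top$. Write $A_i:=\nabla^2f_i$, $A:=\nabla^2 f=X^\top X/N$ and $L_{\max}:=\max_i\norm{A_i}$. All methods start at $x_0=0$ and stay in $\cH:=\mathrm{range}(X^\top)$, so we regard $A$, $A_i$ and the matrices built from them as operators on $\cH$. The letters $c,C$ denote positive absolute constants that may change from line to line.

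\subsection{Related Work}

\textbf{FedExProx.} Li, Acharya and Richt\'arik \cite{li2024} added extrapolation to \textsf{FedProx} \cite{fedprox}:
\begin{equation}\label{eq:fep}
x_{k+1}=x_k+\alpha\Big(\frac1n\sum_{i=1}^n\prox_{\gamma f_i}(x_k)-x_k\Big)=x_k-\alpha\gamma\nabla M^\gamma(x_k).
\end{equation}
Here $M^\gamma$ is the average of the Moreau envelopes $\min_z\{f_i(z)+\norm{z-x}^2/(2\gamma)\}$. Let $L_\gamma$ and $\mu_\gamma^+$ be the largest and the smallest non-zero eigenvalues of its Hessian $\frac1n\sum_iA_i(I+\gamma A_i)^{-1}$, and put
\[
\kappa(\gamma):=L_\gamma/\mu_\gamma^+,\qquad \kappa_\star:=\inf_{\gamma\ge0}\kappa(\gamma).
\]
Anyszka, Gruntkowska, Tyurin and Richt\'arik \cite{anyszka} proved that if the $f_i$ have a common minimizer, then $\alpha=1/(\gamma L_\gamma)$ gives accuracy $\varepsilon$ in $\cO(\kappa(\gamma)\log\frac1\varepsilon)$ rounds. No constant $\alpha$ has a worst-case contraction factor below $(\kappa(\gamma)-1)/(\kappa(\gamma)+1)$, so $\kappa(\gamma)$ measures the method and not only its analysis. The limit $\gamma\to0$ is \GD, with $L=\lambda_1/N$ and $\mu^+=\mu_0^+$. We call $\kappa(0)/\kappa_\star$ the \emph{speedup}. Charging $\eta$ per communication and $\tau$ per local gradient, they arrive at the time complexity
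\begin{equation}\label{eq:time}
T_\eta(\gamma)=\big(\eta+\tau(1+\gamma L_{\max})\big)\,\kappa(\gamma),
\end{equation}
up to logarithms, and give an example with an arbitrarily large speedup. In that example every $A_i$ is positive definite, so each client could find the solution alone.

\textbf{Over-parameterization.} The common minimizer is motivated in \cite{li2024,anyszka} by the opposite situation, in which the model can fit any labels. For problem \eqref{eq:problem} this means the following.

\begin{assumption}\label{ass:over}
The samples $a_1,\dots,a_N$ are linearly independent.
\end{assumption}

Then $\mu^+=\lambda_N/N$, and the target is the minimum-norm interpolant $x_*:=X^\dagger y$. Local \GD{} is known to converge to it \cite{zhu}. We model statistically identical clients in the usual way.

\begin{assumption}\label{ass:split}
Before training, each sample is assigned to a uniformly random client, independently of the other assignments and of the data.
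\end{assumption}

\textbf{Gains from local work.} For strongly convex clients, Charles and Kone\v{c}n\'y \cite{charles} bound the condition number of the surrogate that local methods minimize, and their bounds improve with local work. Su, Xu and Yang \cite{su} analyze the statistical error of \textsf{FedAvg} and \textsf{FedProx} in kernel regression. Novoselov et al.\ \cite{novoselov} find minimax rates under interpolation and show that Moreau envelopes help when workers can draw new batches from a common source. Our question is about a given dataset and a split that never changes.

\textbf{Fixed blocks.} In dual variables, \eqref{eq:fep} is a regularized block Jacobi method for $K$. The closest earlier results are due to Tu et al.\ \cite{tu} and Mendler-D\"unner and Lucchi \cite{mendler}. For special matrices, notably $I+b\mathbf 1\mathbf 1^\top$, they compute the rate of a fixed partition and show that redrawing the blocks can be much faster. Their slow direction is the prototype of ours. Comparing a matrix with its conjugate by signs is also a classical device in optimal scaling \cite{forsythe,eisenstat}. We know of no earlier two-sided estimate for a random partition of a general Gram matrix.

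\textbf{The overfitting coefficient.} Let $\Sigma\succ0$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, where $d>N$. Put $\df(\ell):=\sum_k\sigma_k/(\sigma_k+\ell)$, let $\ell_*>0$ solve $\df(\ell_*)=N$, and define
\begin{equation}\label{eq:E}
q_k:=\frac{\sigma_k}{\sigma_k+\ell_*},\qquad \cE:=\frac{N}{N-\sum_kq_k^2}\ge1,\qquad h:=N\ell_*.
\end{equation}
In the standard deterministic approximation of the test error of $x_*$, label noise contributes $\cE$ times its variance \cite{hastie,simon,zhou}. Overfitting is called benign when $\cE\to1$ and tempered when $\cE$ stays bounded \cite{mallinar,zhou}. Our proofs use only the definition \eqref{eq:E}.

\textbf{Hessian similarity.} \textsf{DANE} \cite{dane} and \textsf{DiSCO} \cite{disco} profit from identically distributed data by applying inverse local Hessians to the \emph{global} gradient. We borrow their similarity condition in Section~\ref{sec:alt}. Following an explicit step by an implicit one goes back to Peaceman and Rachford \cite{pr}.

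\section{Contributions}

\textbf{1.} We determine $\kappa_\star$, up to logarithmic factors, for a random split of any linearly independent unit-norm samples (Theorem~\ref{thm:any}).

\textbf{2.} For Gaussian samples, we show that the speedup is at most $160\,\cE$, and that this is tight up to logarithms when $\Sigma$ has small effective rank (Theorem~\ref{thm:gauss}). The upper bound also covers client-specific stepsizes and weights, and \textsf{FedAvg} with any number of local steps.

\textbf{3.} We turn this into lower bounds on trajectories. They allow time-varying parameters and client sampling, and one of them holds for ordinary noisy labels (Theorem~\ref{thm:rounds}).

\textbf{4.} We show that alternating two values of $\gamma$ removes the obstruction, with no control variates or client state (Theorem~\ref{thm:alt}, Corollary~\ref{cor:power}). Already for two clients, alternation can beat every constant $\gamma$ by an unbounded factor, even if the latter uses adaptive extrapolation and momentum (Theorem~\ref{thm:sep}).

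\textbf{5.} We extend the bound on the speedup and the guarantee for alternation to smooth, strongly convex losses of the residuals (Theorem~\ref{thm:pl}).

All proofs are in the appendix.

\section{The Best Stepsize on an Arbitrary Dataset}\label{sec:any}

The answer involves one quantity besides the spectrum of $K$:
\[
\nu:=\Big\|\sum_{j=1}^N(K^{-1})_{jj}\,a_ja_j^\top\Big\|.
\]
The weight $(K^{-1})_{jj}$ is the inverse squared distance from $a_j$ to the span of the other samples. Clearly
\begin{equation}\label{eq:nu}
\lambda_1\min_j(K^{-1})_{jj}\le\nu\le\lambda_1\max_j(K^{-1})_{jj}\le\kappa(0).
\end{equation}

\begin{theorem}\label{thm:any}
Let Assumptions~\ref{ass:over} and~\ref{ass:split} hold, let $\norm{a_j}=1$ for all $j$, and put
\[
\Gamma:=\nu+\frac{\min\{n,\lambda_1\}}{\lambda_N}.
\]
Then $\kappa_\star\le C\,\Gamma\log^2N$ with probability at least $1-1/N$, and $\kappa_\star\ge c\,\Gamma/\log N$ with probability at least $\max\{1/10,\,1-33/n\}$.
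\end{theorem}

\begin{remark}
Up to logarithms, the speedup is therefore $\min\{1+\lambda_1/n,\ \kappa(0)/\nu\}$. A large speedup needs two things: a direction strong enough to dominate the data of a single client, and a norm $\norm{K^{-1}}$ much larger than some diagonal entries of $K^{-1}$. Since $\lambda_1\le N$, the speedup is $\cO(m\log N)$ however ill-conditioned the problem is.
\end{remark}

\begin{remark}
A failure probability of order $1/n$ is unavoidable in the lower bound. Take samples that are orthogonal except for one nearly parallel pair. Then $\Gamma$ is arbitrarily large, but $\kappa_\star=1$ whenever the pair lands on one client.
\end{remark}

\section{Gaussian Data and the Overfitting Coefficient}\label{sec:gauss}

For Gaussian samples, the ratio $\kappa(0)/\nu$ turns out to be $\cE$ up to constants.

\begin{assumption}\label{ass:gauss}
The samples are independent $\cN(0,\Sigma)$ vectors with $\Sigma\succ0$ and $d>N$. Moreover, $\cE^2\le c_0N/\log N$ for a small absolute constant $c_0$.
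\end{assumption}

Assumption~\ref{ass:over} then holds almost surely. Our lower bounds apply to more than \FEP, so we name the class they cover.

\begin{definition}\label{def:stable}
A \emph{stable round} is an update $x\mapsto x-X^\top W(Xx-y)$ in which $W\succeq0$ is block diagonal with respect to $I_1,\dots,I_n$ and the \emph{round matrix} $B:=X^\top WX$ satisfies $B\preceq I$.
\end{definition}

A round of \FEP{} with $0\le\alpha\le1/(\gamma L_\gamma)$ is stable, by \eqref{eq:dual} below. So is any weighted average, over any subset of the clients, of proximal points with client-specific $\gamma_i$. The same holds if client $i$ instead takes any number of gradient steps of size at most $1/\norm{A_i}$.

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{ass:split} and~\ref{ass:gauss} hold. With probability at least $1-C/N$,
\begin{equation}\label{eq:law}
\frac{c}{\log^3N}\min\Big\{\cE,\ \frac{m\,\sigma_1}{\tr\Sigma}\Big\}\ \le\ \frac{\kappa(0)}{\kappa_\star}\ \le\ 160\,\cE .
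\end{equation}
On the same event, for every stable round and every $j\le cN/\cE$, the $j$th smallest eigenvalue of the round matrix on $\cH$ is at most $20h/\lambda_j$. For $j=1$ this is at most $160\,\cE/\kappa(0)$.
\end{theorem}

\begin{remark}
In the time model \eqref{eq:time}, we get $T_\eta(\gamma)\ge T_\eta(0)/(160\,\cE)$ for every $\gamma$, however slow communication is. If overfitting is benign or tempered, \GD{} is within a constant factor of optimally tuned \FEP.
\end{remark}

\begin{example}
The two sides of \eqref{eq:law} match up to logarithms when the effective rank $\tr\Sigma/\sigma_1$ is $\cO(m/\cE)$. For $\Sigma=\diag(d,1,\dots,1)$, the effective rank is below $2$ and $\cE\asymp d/(d-N)$. As long as Assumption~\ref{ass:gauss} holds and $\cE\le m$, the speedup is $d/(d-N)$ up to logarithms. It grows toward the interpolation threshold at the same rate as the double-descent peak of the test error.
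\end{example}

\subsection{Lower bounds on trajectories}

A condition number describes one round repeated forever. The next result lets the rounds change.

\begin{theorem}\label{thm:rounds}
On the event of Theorem~\ref{thm:gauss}, the following hold.
\begin{enumerate}
\item There are labels $y\ne0$ for which every sequence of $T\le\kappa(0)/(640\,\cE)$ stable rounds, even an adaptively chosen one, satisfies
\[
\norm{x_T-x_*}\ge\tfrac12\norm{x_0-x_*}\qquad\text{and}\qquad f(x_T)\ge\frac{f(x_0)}{640\,\cE}.
\]
\item Let $y=X\theta+\xi$, with $\theta\in\R^d$ fixed and independent noise $\xi\sim\cN(0,I)$. Every sequence of $T$ stable rounds chosen independently of $\xi$ satisfies
\[
\E_\xi\norm{x_T-x_*}^2\ge\frac{J}{320N}\,\E_\xi\norm{X^\dagger\xi}^2,\qquad J:=\#\{j\le cN/\cE:\ \lambda_j\ge C\cE hT\}.
\]
\end{enumerate}
\end{theorem}

In part 2, $\E_\xi\norm{X^\dagger\xi}^2=\tr K^{-1}$ is the share of the initial error that is due to noise.

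\subsection{Why does local work fail?}

Take as labels the top eigenvector of $K$. These are the easiest labels: a very short vector fits them. Now negate the labels on half of the clients. Each local problem is either unchanged or reflected through the origin, so every client finds its task as easy as before and proposes an equally short step. Globally, however, the signs are unrelated to the geometry of the samples, because the split was random. The new labels look like noise, and only a long vector fits them. Short steps must now cover a long distance. In this way every large eigenvalue of the Hessian that local work suppresses returns as a slow direction.

The argument depends on the clients being alike. If their data spanned mutually orthogonal subspaces, flipping signs would not change the length of the solution, and we would have $\kappa_\star=1$.

\section{Alternating Stepsizes}\label{sec:alt}

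By Theorem~\ref{thm:rounds}, a faster schedule must contain unstable rounds. It is enough to make every second round unstable:
\begin{equation}\label{eq:alt}
x_{2k+1}=\frac1n\sum_{i=1}^n\prox_{\gamma f_i}(x_{2k}),\qquad x_{2k+2}=x_{2k+1}-s\nabla f(x_{2k+1}).
\end{equation}
The first round is \eqref{eq:fep} with $\alpha=1$. The second is its limit as the proximal stepsize tends to zero, with a step $s$ that may be far above $2/L$. Define
\[
R_\gamma:=\frac1n\sum_{i=1}^n(I+\gamma A_i)^{-1},\qquad \widetilde L_\gamma:=\big\|A^{1/2}R_\gamma A^{1/2}\big\|\le L .
\]
The constant $\widetilde L_\gamma$ measures the curvature of $f$ that survives a proximal round.

\begin{theorem}\label{thm:alt}
Let Assumption~\ref{ass:over} hold and $0<s\le1/(\widetilde L_\gamma+\mu^+)$. Then the iterates \eqref{eq:alt} satisfy
\[
\norm{x_{2k+1}-x_*}\le(1-s\mu^+)^k\norm{x_0-x_*}.
\]
With the largest such $s$, relative error $\varepsilon$ is reached in $\cO(\widetilde\kappa\log\frac1\varepsilon)$ rounds, where $\widetilde\kappa:=1+\widetilde L_\gamma/\mu^+$. Moreover:
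\begin{enumerate}
\item In the setting of Theorem~\ref{thm:any}, let $\gamma=cm/\log N$. With probability at least $1-1/N$,
\[
\widetilde\kappa\le C\min\{n\log N,\lambda_1\}/\lambda_N.
\]
\item In the setting of Theorem~\ref{thm:gauss}, let $m\ge C\log N$ and $\gamma=1/\ell$, where $\df(\ell)\le cm$. With probability at least $1-C/N$, we have $\widetilde L_\gamma\le6\ell$ and $\widetilde\kappa\le1+48\,\cE\ell/\ell_*$.
\end{enumerate}
\end{theorem}

Part 1 is the formula of Theorem~\ref{thm:any} with the term $\nu$ removed, up to a logarithm. Part 2 also exploits the decay of the spectrum.

\begin{corollary}\label{cor:power}
Let the samples be independent $\cN(0,\Sigma)$ vectors with $\sigma_k=k^{-\beta}$, $\beta>1$ and $d\ge2N$. Let Assumption~\ref{ass:split} hold with $m\ge C\log N$. With constants depending only on $\beta$, the following hold with probability at least $1-C/N$.
\begin{enumerate}
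\item $\kappa_\star\asymp\kappa(0)\asymp N^\beta$.
\item In the setting of Theorem~\ref{thm:rounds}(2), $\E_\xi\norm{x_T-x_*}^2\ge cT^{-1/\beta}\,\E_\xi\norm{X^\dagger\xi}^2$ for $1\le T\le cN^\beta$.
\item For all labels, \eqref{eq:alt} with suitable $\gamma\asymp s\asymp m^\beta$ reaches relative error $\varepsilon$ in $\cO(n^\beta\log\frac1\varepsilon)$ rounds, and $\gamma L_{\max}=\cO(m^\beta)$.
\end{enumerate}
\end{corollary}

\begin{remark}
In the model \eqref{eq:time}, the best constant $\gamma$ takes time of order $(\eta+\tau)N^\beta$, while alternation takes $\eta n^\beta+\tau N^\beta$. It divides communication by $m^\beta$ at the same order of computation. Inexact local solves cost only a logarithm, since an error made in one proximal round is amplified by at most $1+sL$ at later odd iterates (Lemma~\ref{lem:product}).
\end{remark}

\begin{remark}
Two rounds of \eqref{eq:alt} multiply the error by $R_\gamma-sR_\gamma A$. An iteration of \textsf{DANE} multiplies it by $I-sR_\gamma A$ and has a rate of the same type, so we do not claim to beat \textsf{DANE}. The point is that a schedule of unmodified \FEP{} rounds reaches this rate, while no constant tuning does. The gradient round may also be replaced by \eqref{eq:fep} with any stepsize $\gamma'\in(0,1/L_{\max}]$ and $\alpha\gamma'=s$, which changes $\mu^+$ to $\mu^+/2$ in the rate.
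\end{remark}

Could long steps with a \emph{single} $\gamma$ do as well? In general they cannot. The next bound covers all extrapolation sequences, including the adaptive rules \textsf{GraDS} and \textsf{StoPS} studied in \cite{li2024,anyszka}, as well as momentum and conjugate gradients.

\begin{theorem}\label{thm:sep}
For every $\kappa\ge2$, there are linearly independent samples and a split between two clients such that $\kappa(\gamma)=\kappa$ for all $\gamma\ge0$, and the following hold.
\begin{enumerate}
\item For every $\gamma\ge0$ there are labels $y\neq 0$ such that every sequence with $x_0=0$ and $x_{k+1}\in\spn\{\nabla M^\gamma(x_0),\dots,\nabla M^\gamma(x_k)\}$ has $\norm{x_T-x_*}\ge\frac12\norm{x_0-x_*}$ for all $T\le\sqrt\kappa/6$.
\item For all labels, \eqref{eq:alt} with $\gamma=N$ and $s=N/5$ has $\norm{x_{2k+1}-x_*}\le(4/5)^k\norm{x_0-x_*}$.
\end{enumerate}
\end{theorem}

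\section{Beyond Quadratics}\label{sec:pl}

Now let $f_i(x)=\frac1m\sum_{j\in I_i}\varphi(a_j^\top x-y_j)$, where $\varphi\in C^2$, $\varphi(0)=\varphi'(0)=0$ and $0<b\le\varphi''\le1$. The rate proved in \cite{anyszka} is then the ratio $\kappa^\varphi(\gamma)$ of the smoothness constant of $M^\gamma$ to its Polyak--{\L}ojasiewicz (P{\L}) constant. All other symbols keep their least-squares meaning.

\begin{theorem}\label{thm:pl}
Under Assumption~\ref{ass:over}, $\kappa^\varphi(0)/\kappa^\varphi(\gamma)\le b^{-2}\kappa(0)/\kappa(\gamma)$ for every $\gamma$. In particular, this ratio is at most $160\,\cE/b^2$ on the event of Theorem~\ref{thm:gauss}. With exact local projections ($\gamma=\infty$) and $0<s\le1/(\widetilde L_\infty+\mu^+)$, the iterates \eqref{eq:alt} satisfy $\norm{x_{2k+1}-x_*}\le(1-bs\mu^+)^k\norm{x_0-x_*}$.
\end{theorem}

Since $\widetilde L_\infty\le\widetilde L_\gamma$ for every $\gamma$, both estimates in Theorem~\ref{thm:alt} apply here.

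\section{Conclusion}

Interpolation gives \FEP{} the right fixed point, but it does not make local work useful. On over-parameterized, identically distributed Gaussian data, the speedup of a constant stepsize is capped by how badly the model overfits. A schedule of period two removes the cap.

Several limitations remain. The two-sided estimates lose logarithmic factors, and Assumption~\ref{ass:gauss} excludes a window around the interpolation threshold. Our bounds do not rule out gains at low accuracy or for noiseless labels. The lower bound against arbitrary extrapolation sequences is proved only for the instance in Theorem~\ref{thm:sep}, not for Gaussian data. Finally, we have not determined the best rate attainable by longer schedules.

\appendix
\section*{Appendix}

\section{Background}

\begin{fact}[Matrix Bernstein inequality \cite{tropp}]\label{f:bern}
Let $Z_j$ be independent centered $d_1\times d_2$ random matrices with $\norm{Z_j}\le b$. Suppose $\|\sum_j\E Z_jZ_j^\top\|$ and $\|\sum_j\E Z_j^\top Z_j\|$ are at most $\sigma^2$. Then, for $u>0$,
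\[
\Prob\Big(\Big\|\sum_jZ_j\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).
\]
\end{fact}

\begin{fact}[Hanson--Wright inequality \cite{vershynin}]\label{f:hw}
For a standard Gaussian vector $g$, a non-zero $Q\succeq0$ and $u>0$,
$\Prob(|g^\top Qg-\tr Q|\ge u)\le2\exp(-c\min\{u^2/\tr Q^2,\ u/\norm Q\})$.
\end{fact}

\begin{fact}[Covariance estimation \cite{kl}]\label{f:cov}
Let $\widehat Q$ be the empirical second-moment matrix of $p$ independent $\cN(0,Q)$ vectors, where $\norm Q\le1$ and $\tr Q\le cp$. Then $\|\widehat Q-Q\|\le1/2$ with probability at least $1-Ce^{-cp}$.
\end{fact}

\begin{fact}[Gaussian min-max theorem \cite{gordon,toh}]\label{f:gmt}
Let $G\in\R^{N\times d}$, $g\in\R^N$ and $\zeta\in\R^d$ have independent standard Gaussian entries. Let $v$ and $w$ range over compact subsets of $\R^N$ and $\R^d$, and let $\psi$ be continuous. Put
\[
\Psi=\min_w\max_v\{v^\top Gw+\psi(v,w)\},\qquad
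\Psi'=\min_w\max_v\{\norm w g^\top v+\norm v\zeta^\top w+\psi(v,w)\}.
\]
Then $\Prob(\Psi<u)\le2\Prob(\Psi'\le u)$ for all real $u$. By transposition, the same holds with $\min_v\max_w$ in both definitions.
\end{fact}

Letting $u\to0$ from either side gives $\Prob(\Psi<0)\le2\Prob(\Psi'<0)$ and $\Prob(\Psi\le0)\le2\Prob(\Psi'\le0)$. We also need a standard consequence of Fact~\ref{f:hw}.

\begin{lemma}\label{lem:frame}
Let $Q\succeq0$ be a non-zero $p\times p$ matrix and $r:=\tr Q/\norm Q$. Let $V$ be a uniformly random $p\times k$ matrix with orthonormal columns, where $k\le cr$. Then $V^\top QV\succeq\frac{\tr Q}{2p}I$ with probability at least $1-4e^{-cr}$.
\end{lemma}

\begin{proof}
Write $V=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian. Apply Fact~\ref{f:hw} with $u=\tr Q/6$ to $Zz$, for each $z$ in a $\frac14$-net of the unit sphere of $\R^k$ of size at most $9^k$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence $\|Z^\top QZ-(\tr Q)I\|\le\tr Q/3$ with probability at least $1-2e^{-cr}$. Since $p\ge r$, the same argument gives $Z^\top Z\preceq\frac43pI$ with at least that probability. Combine the two bounds.
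\end{proof}

\section{FedExProx in Dual Form, and Sign Flips}

Let $X_i$ consist of the rows held by client $i$. Let $D$ be the block-diagonal part of $K$, with blocks $X_iX_i^\top$, and put $t:=\gamma/m$. Since $A_i(I+\gamma A_i)^{-1}=\frac1mX_i^\top(I+tX_iX_i^\top)^{-1}X_i$,
\begin{equation}\label{eq:dual}
\nabla^2M^\gamma=\tfrac1NX^\top(I+tD)^{-1}X .
\end{equation}
The eigenvalues of $N\nabla^2M^\gamma$ on $\cH$ are therefore those of $(I+tD)^{-1}K$, and
\begin{equation}\label{eq:rayleigh}
NL_\gamma=\max_{w\ne0}\frac{w^\top Kw}{\norm w^2+t\,w^\top Dw},\qquad
N\mu_\gamma^+=\min_{w\ne0}\frac{w^\top Kw}{\norm w^2+t\,w^\top Dw}.
\end{equation}
A \emph{sign flip} is a diagonal $N\times N$ matrix $U$ whose diagonal entries are $\pm1$ and constant on each $I_i$.

\begin{lemma}\label{lem:flip}
Let $U$ be a sign flip, $v\in\R^N$ and $\bar x:=X^\dagger Uv$. The matrix $B$ of every stable round satisfies
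\[
\bar x^\top B\bar x\le v^\top K^{-1}v.
\]
If $B_1,\dots,B_T$ are such matrices and $\Phi:=(I-B_T)\cdots(I-B_1)$, then $\norm{\bar x-\Phi\bar x}^2\le T\,v^\top K^{-1}v$.
\end{lemma}

\begin{proof}
We have $XX^\dagger=I$, and $UWU=W$ because $W$ is block diagonal. Hence
\[
\bar x^\top B\bar x=v^\top Wv=(X^\dagger v)^\top B(X^\dagger v)\le\|X^\dagger v\|^2=v^\top K^{-1}v.
\]
Next, $u_k:=\bar x-(I-B_k)\cdots(I-B_1)\bar x$ satisfies $u_0=0$ and $u_k=(I-B_k)u_{k-1}+B_k\bar x$. In an eigenbasis of $B_k$, each coordinate of $u_k$ is a convex combination of the coordinates of $u_{k-1}$ and $\bar x$. Convexity of the square gives
\[
\norm{u_k}^2\le u_{k-1}^\top(I-B_k)u_{k-1}+\bar x^\top B_k\bar x\le\norm{u_{k-1}}^2+v^\top K^{-1}v.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:any}}

Let $b_j$ be the $j$th column of $X^\dagger$. Then $\norm{b_j}^2=(K^{-1})_{jj}\le1/\lambda_N$ and $\|\sum_jb_jb_j^\top\|=1/\lambda_N$. Also, $\sum_ja_jb_j^\top$ is the identity on $\cH$.

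\begin{lemma}\label{lem:upper}
Let Assumptions~\ref{ass:over} and~\ref{ass:split} hold, and put $\varrho:=\max_j\norm{a_j}^2$. With probability at least $1-1/N$, we have $\kappa_\star\le C(\nu+n\varrho/\lambda_N)\log^2N$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $K\preceq nD$. Letting $t\to\infty$ in \eqref{eq:rayleigh}, we get
\[
\kappa_\star\le n\max_{w\neq0}\frac{w^\top Dw}{w^\top Kw}.
\]
Let $i(j)$ be the client that holds sample $j$. Define $Y_j:=(e_{i(j)}\otimes a_j)b_j^\top$ and $Y:=\sum_jY_j$, which map $\cH$ to $\R^n\otimes\cH$. For $x=X^\top w$ we have $b_j^\top x=w_j$, so $\norm{Yx}^2=w^\top Dw$ and $\norm x^2=w^\top Kw$. Thus $\kappa_\star\le n\norm Y^2$.

The $Y_j$ are independent, $\norm{Y_j}^2\le\varrho/\lambda_N$, and $\E Y=\frac1n\mathbf 1\otimes I$ has norm $n^{-1/2}$. Moreover,
\[
\sum_j\E Y_j^\top Y_j=\sum_j\norm{a_j}^2b_jb_j^\top\preceq\frac{\varrho}{\lambda_N}I,\qquad
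\sum_j\E Y_jY_j^\top=\frac1nI\otimes\sum_j\norm{b_j}^2a_ja_j^\top\preceq\frac\nu nI.
\]
Centering only decreases these second moments. Fact~\ref{f:bern}, with $d_1+d_2\le2N^2$, gives $\norm{Y-\E Y}^2\le C(\varrho/\lambda_N+\nu/n)\log^2N$ with the stated probability. The mean is absorbed because $\varrho\ge\lambda_N$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $z_1,\dots,z_N$ be fixed vectors with $S:=\sum_j\norm{z_j}^2>0$, and put $Z:=\sum_i\|\sum_{j\in I_i}z_j\|^2$. Under Assumption~\ref{ass:split}, $\Prob(Z\le S/4)\le\min\{8/9,\,32/n\}$.
\end{lemma}

\begin{proof}
We have $Z=S+2\sum_{j<k}\chi_{jk}\,z_j^\top z_k$, where $\chi_{jk}$ indicates that samples $j$ and $k$ share a client. These indicators are pairwise independent with mean $1/n$. Hence
\[
\E Z=\Big(1-\frac1n\Big)S+\frac1n\Big\|\sum_jz_j\Big\|^2\ge\frac S2,\qquad \mathrm{Var}\,Z\le\vartheta S^2,
\]
where $\vartheta:=\frac2n(1-\frac1n)\le\min\{\frac12,\frac2n\}$. Cantelli's inequality bounds the probability by $\vartheta/(\vartheta+1/16)$.
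\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
If $\lambda_1\le n$, then $\kappa_\star\le\kappa(0)\le\Gamma$. Otherwise the upper bound is Lemma~\ref{lem:upper}. For the lower bound we treat the two terms of $\Gamma$ separately. Only the event for the larger term is needed.

\emph{First term.} Choose a unit vector $u\in\cH$ with $\sum_j\norm{b_j}^2(a_j^\top u)^2=\nu$, and put $v:=Xu$, so that $v^\top K^{-1}v=1$. Apply Lemma~\ref{lem:split} to $z_j=v_jb_j$, for which $S=\nu$. The average of $\|X^\dagger Uv\|^2$ over all choices of client signs equals $Z$. So when $Z>\nu/4$, some sign flip gives $\norm{\bar x}^2>\nu/4$. Lemma~\ref{lem:flip} with $B=\nabla^2M^\gamma/L_\gamma$ yields $\norm{\bar x}^2/\kappa(\gamma)\le1$ for every $\gamma$. Hence $\kappa_\star\ge\nu/4$.

\emph{Second term.} Let $w$ be a unit eigenvector of $K$ for $\lambda_N$. Apply Lemma~\ref{lem:split} to $z_j=w_ja_j$, for which $S=1$ and $Z=w^\top Dw$. When $Z>1/4$, \eqref{eq:rayleigh} and $\norm D\ge1$ give, for every $\gamma$,
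\[
\kappa(\gamma)\ge\frac{\lambda_1}{1+t\norm D}\cdot\frac{1+t/4}{\lambda_N}\ge\frac{\lambda_1}{4\lambda_N\norm D}.
\]
Each $X_i^\top X_i$ is a sum of independent matrices of norm at most $1$. The norm of its mean and its variance parameter are both at most $\lambda_1/n$. Fact~\ref{f:bern} and a union bound give $\norm D\le C(\lambda_1/n+\log N)$, except with probability $1/(90N)$. Therefore $\kappa_\star\ge c\min\{n,\lambda_1\}/(\lambda_N\log N)$. The total failure probability is at most $\min\{9/10,\,33/n\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}

Put $\Delta:=N/\cE=\sum_kq_k(1-q_k)$. Assumption~\ref{ass:gauss} says that $\Delta^2/N\ge(\log N)/c_0$. For small $c_0$, a union of $\cO(N)$ events of probability at most $Ce^{-c\Delta^2/N}$ therefore has probability at most $1/N$. The first lemma is a non-asymptotic, constant-factor form of the usual random matrix predictions \cite{silverstein,hastie}.

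\begin{lemma}\label{lem:spec}
Under Assumption~\ref{ass:gauss}, with probability at least $1-1/N$,
\[
\frac{h}{8\cE}\le\lambda_N\le\frac{256h}{\cE}\qquad\text{and}\qquad\frac1{4h}\le(K^{-1})_{jj}\le\frac4h\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian, and set $\delta:=\Delta/8$. For $\omega>0$,
\[
\df(\omega\ell_*)-N=(1-\omega)\sum_k\frac{q_k(1-q_k)}{q_k+\omega(1-q_k)},
\]
and each denominator lies between $1$ and $\omega$. Hence
\begin{equation}\label{eq:df}
N+\tfrac\Delta2\le\df(\ell_*/2)\le2N,\qquad\df(2\ell_*)\le N-\tfrac\Delta2,\qquad\df(16\ell_*)\ge N-15\Delta.
\end{equation}
Fix $j$ and $\ell\ge\ell_*/2$. Let $Q:=\Sigma(\Sigma+\ell I)^{-1}$, so that $\norm Q\le1$ and $\tr Q^2\le\df(\ell)\le2N$. By Fact~\ref{f:hw}, the vectors $g,\zeta$ of Fact~\ref{f:gmt} satisfy
\begin{equation}\label{eq:good}
|\zeta^\top Q\zeta-\df(\ell)|\le\delta,\qquad\big|\norm g^2-N\big|\le\delta/2,\qquad g_j^2\le\delta/4,
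\end{equation}
except with probability $Ce^{-c\Delta^2/N}$. Each of the first two steps below fails with at most twice this probability.

\emph{Step 1: a lower bound on $K$.} We claim that
\begin{equation}\label{eq:P}
K\succeq P:=\ell\Big[(\df(\ell)-N-2\delta)I+\frac N2e_je_j^\top\Big].
\end{equation}
Let $v$ range over the unit sphere and $w$ over $\{\Sigma^{1/2}u:\norm u\le1\}$. Since $\max_wv^\top Gw=\sqrt{v^\top Kv}$, the claim says that
\[
\min_v\max_w\Big\{v^\top Gw-\sqrt{(v^\top Pv)_+}\Big\}\ge0.
\]
We check that the auxiliary value $\Psi'$ is non-negative on \eqref{eq:good}. Fix $v$ and put $r:=|g^\top v|$. By the minimax theorem,
\[
\max_w\{\zeta^\top w+\norm wg^\top v\}\ge\max_w\min_{\norm p\le r}(\zeta-p)^\top w=\min_{\norm p\le r}\|\Sigma^{1/2}(\zeta-p)\|.
\]
The right side is non-negative, and its square is at least
\[
\min_{p\in\R^d}\big\{\|\Sigma^{1/2}(\zeta-p)\|^2+\ell\norm p^2\big\}-\ell r^2=\ell(\zeta^\top Q\zeta-r^2).
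\]
Write $g_jv_j=(\sqrt2g_j)(v_j/\sqrt2)$ and apply Cauchy--Schwarz:
\[
r^2\le(\norm g^2+g_j^2)(1-v_j^2/2)\le(N+\delta)(1-v_j^2/2).
\]
So $\ell(\zeta^\top Q\zeta-r^2)\ge v^\top Pv$. Thus $\Psi'\ge0$, and Fact~\ref{f:gmt} gives \eqref{eq:P}.

For $\ell=\ell_*/2$, \eqref{eq:df} and \eqref{eq:P} give $K\succeq\frac h{8\cE}I+\frac h4e_je_j^\top$. This implies $\lambda_N\ge h/(8\cE)$ and $(K^{-1})_{jj}\le4/h$.

\emph{Step 2: the lower bound on $(K^{-1})_{jj}$.} Take $\ell=2\ell_*$. Let $v$ range over the unit sphere and $w$ over $\{\Sigma^{1/2}u:\norm u^2\le1/(4h)\}$. Since $(K^{-1})_{jj}=\min\{\norm u^2:Xu=e_j\}$, it suffices to show that $\min_w\max_vv^\top(Gw-e_j)>0$. The auxiliary value is
\[
\Psi'=\min_w\big\{\big\|\norm wg-e_j\big\|+\zeta^\top w\big\}.
\]
On \eqref{eq:good}, using $Q^{-1}=I+\ell\Sigma^{-1}$ and \eqref{eq:df},
\begin{align*}
\big\|\norm wg-e_j\big\|^2&\ge(\norm g^2-2g_j^2)\norm w^2+\tfrac12\ge(N-\delta)\norm w^2+\tfrac12,\\
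(\zeta^\top w)^2&\le(\zeta^\top Q\zeta)(w^\top Q^{-1}w)\le(N-3\delta)\big(\norm w^2+\tfrac1{2N}\big).
\end{align*}
So $\Psi'>0$, and Fact~\ref{f:gmt} applies.

\emph{Step 3: the upper bound on $\lambda_N$.} Use \eqref{eq:P} with $\ell=16\ell_*$ and $j=1$. For $z:=256h/\cE$ it gives $K+zI\succeq8h\,e_1e_1^\top$. Together with Step 2,
\[
\frac{\lambda_N}{\lambda_N+z}(K^{-1})_{11}\le\big((K+zI)^{-1}\big)_{11}\le\frac1{8h}\le\frac12(K^{-1})_{11}.
\]
Hence $\lambda_N\le z$. A union bound over the $2N+1$ uses of Fact~\ref{f:gmt} finishes the proof.
\end{proof}

The next lemma shows that flipped top eigenvectors are as hard to fit as noise. Let $v^1,\dots,v^N$ be orthonormal eigenvectors of $K$ for $\lambda_1,\dots,\lambda_N$. From now on, $U$ is the sign flip that equals $-1$ on the first $\lfloor n/2\rfloor$ clients and $+1$ on the others.

\begin{lemma}\label{lem:rough}
Let Assumptions~\ref{ass:split} and~\ref{ass:gauss} hold, and let $k:=\lfloor c\Delta\rfloor$, which is at least $1$ for small $c_0$. With probability at least $1-2/N$,
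\[
\|X^\dagger Uv\|^2\ge\frac{\norm v^2}{20h}\qquad\text{for all }v\in\spn\{v^1,\dots,v^k\}.
\]
\end{lemma}

\begin{proof}
The law of $K$ is invariant under orthogonal conjugation. We may therefore write $K=O\Lambda O^\top$, where $\Lambda=\diag(\lambda_j)$, the matrix $O$ is Haar distributed, and $O,\Lambda,U$ are independent. The diagonal entries of $U$ are independent with mean in $[0,1/3]$, so $|\tr U|\le N/2$ except with probability $2e^{-cN}$. Condition on such a $U$. Condition also on a $\Lambda$ with $\lambda_N\ge h/(8\cE)$ and $\tr\Lambda^{-1}\ge N/(4h)$, which Lemma~\ref{lem:spec} provides with probability at least $1-1/N$.

Write $O=[V\ V_\perp]$, where $V$ has $k\le N/2$ columns. The matrices $I\pm U$ are positive semidefinite, with trace at least $N/2$ and norm at most $2$. Lemma~\ref{lem:frame} gives $V^\top(I\pm U)V\succeq\frac14I$, that is, $\|V^\top UV\|\le\frac34$. Hence $F:=V_\perp^\top UV$ satisfies
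\[
F^\top F=I-(V^\top UV)^2\succeq\tfrac7{16}I.
\]
Given $V$, the law of $V_\perp$ is invariant under right multiplication by orthogonal matrices. So the range of $F$ is a uniformly random $k$-dimensional subspace of $\R^{N-k}$.

Let $Q:=\diag(\lambda_{k+1}^{-1},\dots,\lambda_N^{-1})$. It omits the $k$ smallest diagonal entries of $\Lambda^{-1}$, so $\tr Q/(N-k)\ge1/(4h)$. Since $\norm Q\le8\cE/h$, also $\tr Q/\norm Q\ge\Delta/64$. Applying Lemma~\ref{lem:frame} to the range of $F$, we get for all $z\in\R^k$
\[
\|X^\dagger UVz\|^2=(UVz)^\top K^{-1}(UVz)\ge(Fz)^\top Q(Fz)\ge\frac{\norm{Fz}^2}{8h}\ge\frac{\norm z^2}{20h}.
\]
The three uses of Lemma~\ref{lem:frame} and the bound on $\tr U$ fail with total probability at most $Ce^{-c\Delta}\le1/N$.
\end{proof}

We record one more estimate. In the eigenbasis of $\Sigma$, let $G_j$ consist of the first $j$ columns of $G$, so that $K\succeq\sigma_jG_jG_j^\top$. Fact~\ref{f:cov} with $Q=I_{\lfloor cN\rfloor}$ gives $G_j^\top G_j\succeq\frac N2I$ for all $j\le cN$ at once. So, except with probability $Ce^{-cN}$,
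\begin{equation}\label{eq:top}
\lambda_j\ge N\sigma_j/2\qquad\text{for all }j\le cN.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We work on the events of Lemmas~\ref{lem:upper}, \ref{lem:spec} and~\ref{lem:rough} and of \eqref{eq:top}. By Fact~\ref{f:hw} and a union bound, we may also assume $\varrho\le C\tr\Sigma\log N$.

For $j\le k$, let $\cH_j:=X^\dagger U\spn\{v^1,\dots,v^j\}$, a $j$-dimensional subspace of $\cH$. By Lemma~\ref{lem:rough}, every unit vector $\bar x=X^\dagger Uv\in\cH_j$ has
\begin{equation}\label{eq:Hj}
\norm v^2\le20h,\qquad v^\top K^{-1}v\le20h/\lambda_j.
\end{equation}
Lemma~\ref{lem:flip} gives $\bar x^\top B\bar x\le20h/\lambda_j$ for every stable round. The eigenvalue bound follows from the Courant--Fischer theorem. Since $h\le8\cE\lambda_N$, we have $20h/\lambda_1\le160\,\cE/\kappa(0)$. Taking $B=\nabla^2M^\gamma/L_\gamma$ proves the upper bound in \eqref{eq:law}.

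For the lower bound, \eqref{eq:nu}, Lemma~\ref{lem:spec} and \eqref{eq:top} give
\[
\nu\le\frac{4\lambda_1}h\le\frac{1024\,\kappa(0)}{\cE},\qquad
\frac{n\varrho}{\lambda_N}=\kappa(0)\frac{n\varrho}{\lambda_1}\le C\kappa(0)\frac{\tr\Sigma}{m\sigma_1}\log N.
\]
Insert these in Lemma~\ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
With $\Phi$ as in Lemma~\ref{lem:flip}, we have $x_T-x_*=-\Phi x_*$.

\emph{Part 1.} Take $y=Uv^1$. Then $\norm{x_*}^2\ge1/(20h)$ by Lemma~\ref{lem:rough}. Lemma~\ref{lem:flip} holds for every realized sequence of rounds, and gives
\[
\norm{x_T}^2\le\frac T{\lambda_1}\le\frac1{640\,\cE\lambda_N}\le\frac1{80h}\le\frac{\norm{x_*}^2}4.
\]
So $\norm{x_T-x_*}\ge\norm{x_*}/2$. Since $\norm y=1$,
\[
\frac{f(x_T)}{f(x_0)}=\norm{X(x_T-x_*)}^2\ge\frac{\lambda_N}{80h}\ge\frac1{640\,\cE}.
\]

\emph{Part 2.} Take $C=12800$ in the definition of $J$, and assume $J\ge1$. Condition on the rounds. The noise is centered, so $\E_\xi\norm{x_T-x_*}^2\ge\|\Phi X^\dagger\|_F^2$. Let $\bar x=X^\dagger Uv$ be a unit vector in $\cH_J$. From $1=\bar x^\top X^\dagger Uv$ and \eqref{eq:Hj} we get $\|(X^\dagger)^\top\bar x\|^2\ge1/(20h)$. The matrix $\Phi^\top$ is the product of the same rounds in reverse order, so Lemma~\ref{lem:flip} applies to it:
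\[
\|(X^\dagger)^\top(\bar x-\Phi^\top\bar x)\|^2\le\frac1{\lambda_N}\cdot\frac{20hT}{\lambda_J}\le\frac{160\,\cE T}{\lambda_J}\le\frac1{80h}.
\]
By the triangle inequality, $\|(X^\dagger)^\top\Phi^\top\bar x\|^2\ge1/(80h)$. Summing over an orthonormal basis of $\cH_J$ gives $\|\Phi X^\dagger\|_F^2\ge J/(80h)$. Finally, $\tr K^{-1}\le4N/h$ by Lemma~\ref{lem:spec}.
\end{proof}

\section{Proofs for Sections~\ref{sec:alt} and~\ref{sec:pl}}

\begin{lemma}\label{lem:product}
Let $\gamma\in[0,\infty]$, $0<s\le1/(\widetilde L_\gamma+\mu^+)$ and $0<b\le1$. If $bA\preceq\bar A_l\preceq A$ for $l=1,\dots,k$, then on $\cH$
\[
\big\|R_\gamma(I-s\bar A_k)R_\gamma\cdots R_\gamma(I-s\bar A_1)R_\gamma\big\|\le(1-bs\mu^+)^k.
\]
\end{lemma}

\begin{proof}
The product equals $R_\gamma^{1/2}H_k\cdots H_1R_\gamma^{1/2}$, where $H_l:=R_\gamma^{1/2}(I-s\bar A_l)R_\gamma^{1/2}$ is symmetric. Since $0\preceq R_\gamma\preceq I$ and $s\mu^+\le1$, we have $H_l\preceq(1-bs\mu^+)I$. In the other direction,
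\[
H_l\succeq-sR_\gamma^{1/2}AR_\gamma^{1/2}\succeq-s\widetilde L_\gamma I\succeq-(1-s\mu^+)I.
\]
So $\norm{H_l}\le1-bs\mu^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
A proximal round multiplies $x-x_*$ by $R_\gamma$, and a gradient round multiplies it by $I-sA$. The rate is Lemma~\ref{lem:product} with $b=1$. For the variant with $\gamma'\le1/L_{\max}$, use $b=1/2$ and $\frac12A\preceq\nabla^2M^{\gamma'}\preceq A$.

To bound $\widetilde L_\gamma$, note that for $r>0$
\begin{equation}\label{eq:sim}
A\preceq r(A_i+I/\gamma)\ \text{ for all }i\qquad\Longrightarrow\qquad\widetilde L_\gamma\le r/\gamma,
\end{equation}
because the hypothesis gives $A^{1/2}(I+\gamma A_i)^{-1}A^{1/2}\preceq(r/\gamma)I$ for each $i$. In both parts put $\ell=1/\gamma$.

\emph{Part 1.} Let $S:=(A+\ell I)^{-1/2}$. Then
\[
S(A_i-A)S=\frac1m\sum_j\Big(\mathbf 1_{j\in I_i}-\frac1n\Big)Sa_ja_j^\top S.
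\]
The summands are independent and centered, with norm at most $1/(m\ell)$. Their second moments sum to at most $SAS/(m\ell)\preceq I/(m\ell)$. Since $m\ell=(\log N)/c$, Fact~\ref{f:bern} and a union bound give $\norm{S(A_i-A)S}\le1/2$ for all $i$, with probability at least $1-1/N$. Then $A+\ell I\preceq2(A_i+\ell I)$, so $\widetilde L_\gamma\le\min\{L,2\ell\}$ by \eqref{eq:sim}. Divide by $\mu^+=\lambda_N/N$, and use $\lambda_N\le1\le\lambda_1$ to absorb the term $1$ in $\widetilde\kappa$.

\emph{Part 2.} Except with probability $2ne^{-cm}$, every client holds between $m/2$ and $2m$ samples. Condition on such a split. The vectors $(\Sigma+\ell I)^{-1/2}a_j$ have a covariance of norm at most $1$ and trace $\df(\ell)\le cm$. Put $\widehat\Sigma_i:=mA_i/|I_i|$. By Fact~\ref{f:cov}, except with probability $Cne^{-cm}$,
\begin{equation}\label{eq:sandwich}
\tfrac12(\Sigma+\ell I)\preceq\widehat\Sigma+\ell I\preceq\tfrac32(\Sigma+\ell I)\quad\text{on }\R^d,\qquad\widehat\Sigma\in\{A,\widehat\Sigma_1,\dots,\widehat\Sigma_n\}.
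\end{equation}
Hence $A\preceq3(\widehat\Sigma_i+\ell I)\preceq6(A_i+\ell I)$, and $\widetilde L_\gamma\le6\ell$ by \eqref{eq:sim}. Lemma~\ref{lem:spec} gives $\mu^+\ge\ell_*/(8\cE)$, which yields the bound on $\widetilde\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\df(\ell)\le\int_0^\infty(1+\ell u^\beta)^{-1}du=C\ell^{-1/\beta}$, and $\df(\sigma_{2N})\ge N$. Hence $\ell_*\asymp N^{-\beta}$. For $N<k\le2N$ we have $\sigma_k\asymp\ell_*$, so $q_k(1-q_k)\ge c$. Thus $\cE\le C$ and $h\asymp N^{1-\beta}$. The condition $m\ge C\log N$ then implies Assumption~\ref{ass:gauss}.

Choose $\ell=Cm^{-\beta}$ so that $\df(\ell)\le cm$. By \eqref{eq:sandwich}, $L$ and $L_{\max}$ are $\cO(1)$. By \eqref{eq:top}, $L\ge1/2$. By Lemma~\ref{lem:spec}, $\mu^+\asymp N^{-\beta}$. Part 1 now follows from Theorem~\ref{thm:gauss}.

For part 2, \eqref{eq:top} shows that $\lambda_j\ge C\cE hT$ for all $j\le cNT^{-1/\beta}$. So $J\ge cNT^{-1/\beta}$ when $1\le T\le cN^\beta$, and Theorem~\ref{thm:rounds} applies. For part 3, take $\gamma=1/\ell$ and $s=1/(6\ell+\mu^+)$ in Theorem~\ref{thm:alt}. Then $1/(s\mu^+)=\cO((N/m)^\beta)=\cO(n^\beta)$.
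\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $0=\omega_1<\dots<\omega_m=(\kappa-1)/2$ be a grid with spacing at most $1/(16\kappa)$, and let $\Omega:=\diag(\omega_j)$. Choose $N=2m$ samples with Gram matrix
\[
K=\begin{pmatrix}I+\Omega&\Omega\\ \Omega&I+\Omega\end{pmatrix},
\]
and give the first $m$ to client 1 and the rest to client 2. This is a direct sum of $2\times2$ matrices of the kind used in \cite{tu}. By \eqref{eq:dual}, the eigenvalues of $N\nabla^2M^\gamma$ on $\cH$ are the numbers $\phi_\pm(\omega_j)$, where
\[
\phi_+(\omega)=\frac{1+2\omega}{1+t(1+\omega)},\qquad\phi_-(\omega)=\frac1{1+t(1+\omega)}.
\]
The function $\phi_+$ increases, $\phi_-$ does not increase, and they agree at $0$. The extreme eigenvalues are therefore $\bar\lambda:=\phi_+(\omega_m)$ and $\phi_-(\omega_m)=\bar\lambda/\kappa$. So $\kappa(\gamma)=\kappa$.

\emph{Part 1.} We use the classical Chebyshev argument. The images of $[0,\omega_m]$ under $\phi_\pm$ cover $\mathcal I:=[\bar\lambda/\kappa,\bar\lambda]$, and $|\phi_\pm'|\le2\phi_\pm\le2\bar\lambda$. Hence every point of $\mathcal I$ is within $\bar\lambda/(16\kappa)$ of an eigenvalue. Let $p$ be a real polynomial of degree at most $T_0:=\lfloor\sqrt\kappa/6\rfloor$ with $p(0)=1$. The extremal property of Chebyshev polynomials and Markov's inequality for derivatives give
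\[
\max_{\mathcal I}|p|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{T_0}\ge\frac23,\qquad
\max_{\mathcal I}|p'|\le\frac{2T_0^2}{|\mathcal I|}\max_{\mathcal I}|p|\le\frac{4\kappa}{\bar\lambda}\max_{\mathcal I}|p|.
\]
So $|p|\ge\frac34\cdot\frac23=\frac12$ at some eigenvalue.

For a probability vector $\pi$ on the eigenvalues, $\sum_\lambda\pi_\lambda p(\lambda)^2$ is convex in $p$ and linear in $\pi$. By the minimax theorem, a single $\pi$ makes this sum at least $1/4$ for all such $p$. Choose $x_*\in\cH$ with squared coordinates $\pi_\lambda$ in an orthonormal eigenbasis, and put $y=Xx_*$. By induction, every sequence in the statement has $x_T-x_*=-p(N\nabla^2M^\gamma)x_*$ for some $p$ of degree at most $T$ with $p(0)=1$. The claim follows.

\emph{Part 2.} Here $\mu^+=1/N$ and $(X_1-X_2)(X_1-X_2)^\top=2I$. Hence $X_2^\top X_2\preceq2X_1^\top X_1+4I$, and
\[
A\preceq\tfrac32A_1+\tfrac4NI\preceq4(A_1+I/N).
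\]
By symmetry the same holds for $A_2$. So $\widetilde L_\gamma\le4/N$ for $\gamma=N$, by \eqref{eq:sim}. Theorem~\ref{thm:alt} applies with $s=N/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Write $M_\varphi^\gamma$ for the averaged envelope with loss $\varphi$, and keep $M^\gamma$ for least squares. Since $br^2/2\le\varphi(r)\le r^2/2$ and $b\le1$, the definition of the envelope gives $bM^\gamma\le M_\varphi^\gamma\le M^\gamma$. Both functions vanish exactly on $\{x:Xx=y\}$. The left inequality shows that the smoothness constant of $M^\gamma_\varphi$ is at least $bL_\gamma$. The P{\L} condition with constant $\mu$ implies growth at least $\frac\mu2\mathrm{dist}^2$ from the solution set \cite{karimi}, so the right inequality shows that the P{\L} constant is at most $\mu_\gamma^+$. Thus $\kappa^\varphi(\gamma)\ge b\,\kappa(\gamma)$.

The function $f$ itself is $L$-smooth. From $\varphi'(r)^2\ge2b\varphi(r)$ we get
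\[
\frac12\norm{\nabla f(x)}^2\ge\frac{\lambda_N}{2N^2}\sum_j\varphi'(a_j^\top x-y_j)^2\ge b\mu^+f(x).
\]
So $\kappa^\varphi(0)\le\kappa(0)/b$, which proves the first claim.

For $\gamma=\infty$, each client projects onto the same affine set as for least squares, so a proximal round multiplies the error by $R_\infty$. A gradient round at $x$ multiplies it by $I-s\bar A$, where $\bar A=\int_0^1\nabla^2f(x_*+u(x-x_*))\,du$ satisfies $bA\preceq\bar A\preceq A$. Lemma~\ref{lem:product} gives the rate.
\end{proof}

\end{document}
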